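# A Dichotomy for Approximating Fixed-Rank Chvátal–Gomory Closures of Boolean Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For packing and set cover problems, every fixed-rank Chvátal–Gomory (CG) closure admits an approximation scheme. Huber and Mastrolilli recently obtained such a scheme for a restricted first closure of certain mixed-sign, min-closed systems. We ask which types of constraints allow *every* fixed rank, and we answer this for maximization over all finite Boolean constraint languages. If the language has one of five polymorphisms, every fixed-rank closure has a quasi-polynomial-time approximation scheme. Otherwise, some fixed-rank closure cannot be approximated within $2^{\log^{1-\varepsilon}n}$ in quasi-polynomial time, unless the closest vector problem can be approximated within a polynomial factor in quasi-polynomial time. The main step shows that polylogarithmic Sherali–Adams degree approximates every fixed-rank closure of bounded-width negative clauses together with arbitrary implications $x\le y$. No constant level of the sum-of-squares hierarchy achieves this. Min-closure is not one of the five polymorphisms: Horn 3-CNF formulas and 1-slack bounded systems are hard at rank two.

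## 1 Introduction

A binary integer program is usually attacked through its linear relaxation, which is then tightened by cutting planes. The Chvátal–Gomory (CG) procedure derives its cuts from one observation: an integer larger than $-1$ is nonnegative.

**Definition 1 (Chvátal–Gomory Closure).** Let $P\subseteq[0,1]^n$ be a rational polytope. If $L$ is an affine function with integer coefficients and $L>-1$ on $P$, then $L\ge0$ is a *CG cut* for $P$. The points that satisfy all CG cuts form a rational polytope $P^{(1)}\subseteq P$. We put $P^{(0)}=P$ and $P^{(t)}=(P^{(t-1)})^{(1)}$.

We use three standard facts. The first is immediate from the definition; for the other two see [14, Chapter 23].

* **(F1)** An affine map with integer coefficients that sends $P$ into $Q$ sends $P^{(t)}$ into $Q^{(t)}$.
* **(F2)** For some finite $t$, $P^{(t)}$ is the integer hull of $P$.
* **(F3)** If $F$ is a face of $P$, then $F^{(1)}=P^{(1)}\cap F$.

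For an objective $c\ge0$, let $\mathrm{OPT}$ and $\mathrm{OPT}^{(t)}$ be the maxima of $c^\top x$ over $P\cap\{0,1\}^n$ and over $P^{(t)}$. A maximum over the empty set is $0$. Computing $\mathrm{OPT}^{(1)}$ is NP-hard even for packing polytopes [7]. Following [4, 10, 12], an *$\alpha$-approximation for the $t$-th closure* is an algorithm that outputs a number $U$ with
$$\mathrm{OPT}\le U\le\alpha\cdot\mathrm{OPT}^{(t)}.$$
A PTAS achieves $\alpha=1+\varepsilon$ in polynomial time for every fixed $\varepsilon>0$. A QPTAS does so in quasi-polynomial time.

Bienstock and Zuckerberg [4] gave a PTAS for every fixed rank of set cover, in the analogous sense for minimization. Fiorini, Huynh and Weltge [8] simplified and improved it. Mastrolilli [12] handled every fixed rank of packing problems with the sum-of-squares (SoS) hierarchy. Eisenbrand, Fiorini, Rohwedder and Wei [7] achieved the same with linear programs.

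Huber and Mastrolilli [10] moved to mixed signs. They consider min-closed rows $a^\top x-qy\le b$ with $a,q,b\ge0$ that are *$k$-slack bounded*, meaning $q\le kb$. For these they obtain a PTAS for the first closure with multipliers in $\{0\}\cup[1/f,1]$. They leave open the case of zero-capacity implications $x\le y$.

These results share one method. Cuts with a small right-hand side are enforced, and the other cuts are satisfied by scaling the solution. Implications defeat this method, because their closures contain arbitrarily complicated cuts with right-hand side $0$, and scaling does not affect such cuts. We know of no earlier scheme that allows both packing constraints and arbitrary implications.

## 2 Problem Setting and Overview of Results

Min-closure is an example of a polymorphism. This suggests asking which polymorphisms are responsible for the approximability of CG closures.

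### 2.1 Constraint Languages

**Definition 2 (Languages and Instances).** A *language* $\Gamma$ is a finite set of nonempty Boolean relations. An *instance* consists of $n$ variables, an objective $c\in\mathbb Q^n_{\ge0}$, and constraints $R(x_{i_1},\dots,x_{i_r})$ with $R\in\Gamma$. Its relaxation $P\subseteq[0,1]^n$ requires $(x_{i_1},\dots,x_{i_r})\in\operatorname{conv}R$ for each constraint. A Boolean operation is a *polymorphism* of $\Gamma$ if every $R\in\Gamma$ is closed under its coordinatewise application.

For an implication this relaxation is $x\le y$. For a *negative clause* on a set $C$ of variables it is $\sum_{i\in C}x_i\le|C|-1$, and $|C|$ is the *width* of the clause.

**Question 3.** For which languages does every fixed-rank CG closure admit an approximation scheme?

The integer problem is weighted Max-Ones, whose approximability was classified in [11]. Question 3 has a different answer. For example, stable set is hard to approximate, yet its fixed-rank closures have a PTAS.

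### 2.2 Our Results

Let GapCVP denote the following problem. Given a nonsingular $B\in\mathbb Z^{d\times d}$, a target $v\in\mathbb Z^d$ and an integer $\Delta\ge1$, decide whether the Euclidean distance from $v$ to $B\mathbb Z^d$ is at most $\Delta$ or more than $36d^{3/2}\Delta$. To our knowledge, the best algorithms take exponential time. We do not expect NP-hardness results for Question 3, since upper bounds on $\mathrm{OPT}^{(t)}$ have short cutting-plane proofs.

**Theorem 4 (Dichotomy).** *Let $\Gamma$ be a language.*

1. *Suppose that one of*
$$1,\qquad x\vee y,\qquad x\oplus y\oplus z,\qquad \operatorname{maj}(x,y,z),\qquad x\wedge(y\vee z)$$
*is a polymorphism of $\Gamma$. Then the $t$-th closure has a QPTAS for every fixed $t$.*
2. *Otherwise there is a $t$ such that, for every $\varepsilon>0$, the $t$-th closure has no quasi-polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation, unless GapCVP is solvable in quasi-polynomial time.*

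The last two polymorphisms are the difficult positive cases. For them we replace uniform scaling by a map that shrinks small coordinates slightly more than large ones. For $\varepsilon,\tau\in(0,1/4]$, put $\eta=\varepsilon/\ln(1/\tau)$ and
$$\phi_{\varepsilon,\tau}(s)=\begin{cases}s(1+\eta\ln s)&\text{if }\tau\le s\le1,\\0&\text{if }0\le s<\tau.\end{cases}$$
This map is nondecreasing and satisfies $(1-\varepsilon)s-\tau\le\phi_{\varepsilon,\tau}(s)\le s$. On $[\tau,1]$ its derivative lies in $[1-\varepsilon,1+\varepsilon]$. We apply it to vectors coordinatewise.

A *degree-$D$ Sherali–Adams solution* is a consistent family of distributions, one for each set of at most $D$ variables, supported on assignments that violate no constraint.

**Theorem 5 (Sherali–Adams Approximates Every Fixed Rank).** *For every $t$ there is a constant $c_t$ with the following property. Let $P$ be given by implications and by negative clauses of width at most $k$, and let $\varepsilon,\tau\in(0,1/4]$. If $x$ is the vector of marginals of a Sherali–Adams solution of degree at least $(k\log(n/\tau)/\varepsilon)^{c_t}$, then $\phi_{\varepsilon,\tau}(x)\in P^{(t)}$.*

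This treats the zero-capacity implications of [10] at every fixed rank and with unrestricted multipliers, provided that the remaining rows are negative clauses of bounded width. Allowing the clauses $x\wedge y\to z$ changes the answer.

**Theorem 6 (Hardness of the Second Closure).** *The conclusion of Theorem 4(2) holds with $t=2$ for Horn 3-CNF formulas. It also holds with $t=2$ for 1-slack bounded systems with at most three variables per row.*

So the class of [10], unlike packing, does not remain approximable when the closure is iterated. Finally, the degree in Theorem 5 must grow with $n$, even for SoS.

**Proposition 7 (Constant Levels Do Not Suffice).** *There are instances with implications and negative clauses of width at most two on which $\mathrm{OPT}^{(2)}\le1/e$, while SoS has value at least $1$ at level $\Omega(\log n/\log\log n)$.*

### 2.3 Paper Organization

Section 3 develops the main tool, which removes an additive constant from an inequality that has a robust Sherali–Adams proof. Sections 4, 5 and 6 prove Theorems 5, 6 and 4, respectively. Section 7 lists open problems. The appendices contain the lattice reduction, the affine case of Theorem 4, and the proof of Proposition 7.

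## 3 Lossy Measures and the Rounding Lemma

Fix a finite set of Boolean variables. A *term* is a partial assignment. Some terms are declared *illegal*, and every extension of an illegal term is illegal. We write $\chi\rho$ for the union of two terms. If they clash, the union has measure $0$ by convention. For a multiset $A$ of terms, $\mu(A)=\sum_{\chi\in A}\mu(\chi)$ and $\mu(\rho A)=\sum_{\chi\in A}\mu(\rho\chi)$. Repeated members of a multiset are treated as distinct.

A *rule* is an ordered pair $(A,B)$ in which one set is $\{\chi\}$ and the other consists of the two extensions of $\chi$ by one new variable.

**Definition 8 (Lossy Measure).** Let $0\le\xi\le1$. A *$(D,\xi)$-measure* is a nonnegative function $\mu$ on the terms of size at most $D$ that vanishes on illegal terms and satisfies $\mu(A)\ge e^{-\xi}\mu(B)$ for every rule $(A,B)$ on such terms.

Sherali–Adams solutions correspond to $\xi=0$ and $\mu(\emptyset)=1$.

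Consider a randomized decision tree of depth at most $D-|\chi|$. For a leaf $\ell$, let $p_\ell$ be the probability of the coin tosses leading to $\ell$, and let $\rho_\ell$ be the term of answers. Induction on the depth gives
$$e^{-D\xi}\mu(\chi)\le\sum_\ell p_\ell\,\mu(\chi\rho_\ell)\le e^{D\xi}\mu(\chi).\tag{1}$$
We call $p_\ell\,\mu(\rho_\ell)$ the *mass* of $\ell$, and define the mass of an inner node likewise.

**Lemma 9 (Rounding).** *Let $X,S$ be multisets of terms of size at most $D$, and let $\theta\in[1,2]$ and $\xi>0$. Assume the following.*

* *(a) Every $(D,\xi)$-measure satisfies $\mu(X)\le\theta\mu(S)+3\mu(\emptyset)$.*
* *(b) For all $U\subseteq X$ and $N\subseteq S$ with $|N|<|U|$, there is a decision tree of depth $q$ with this property: at each leaf, the answers together with the terms of $U$ clash, form an illegal term, or contain a member of $S\setminus N$.*

*Then for all $\varepsilon,\tau\in(0,1/4]$ there are $D'\ge D$ and $0<\xi'\le\xi$ such that every $(D',\xi')$-measure satisfies*
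$$\mu(X)\le e^{\varepsilon}\theta\,\mu(S)+\tau\mu(\emptyset).$$
*The numbers $D'$ and $1/\xi'$ depend only on $D,1/\xi,q,1/\varepsilon,\log(1/\tau)$, and they are polynomially bounded in these quantities.*

We read a dual certificate for (a) as a flow from $S$ and from the constant to $X$. The view of Sherali–Adams proofs as flows is due to Atserias and Lauria [2]. Since $\xi>0$, our flow loses mass at every step, so a shallow decision tree can follow it. We locate the members of $X$ that draw on the constant and use (b) to serve them from $S$ instead.

*Proof.* Put $r=\lceil100/\varepsilon\rceil$, and let $R$ be the least integer with $(4/\xi)e^{-\xi R}\le\varepsilon\tau/10$. Put
$$D'=D+(r^2+1)(R+q),\qquad \xi'=\min\{\xi/2,\ \varepsilon/(16D')\},\qquad\gamma=e^{D'\xi'}.$$
Let $\mu$ be a $(D',\xi')$-measure.

*Step 1: the flow.* Call the members of $S$ *sources* of capacity $\theta$, and add the empty term as a further source of capacity $3$. Let $s(\chi)$ be the total capacity of the sources equal to $\chi$, and let $d(\chi)$ be the multiplicity of $\chi$ in $X$. By (a) and Farkas' lemma, there are weights $\lambda_{A,B}\ge0$ on the rules of size at most $D$ such that every legal $\chi$ of size at most $D$ satisfies
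$$W(\chi):=s(\chi)+e^{-\xi}\sum_{(A,B):\,\chi\in B}\lambda_{A,B}\ \ge\ d(\chi)+\sum_{(A,B):\,\chi\in A}\lambda_{A,B}.\tag{2}$$
Write $\mu(\rho W)=\sum_\chi W(\chi)\mu(\rho\chi)$. Every rule has $\mu(B)\le e^{\xi/2}\mu(A)$, so (2) gives $\mu(W)\le\theta\mu(S)+3\mu(\emptyset)+e^{-\xi/2}\mu(W)$. Hence
$$\mu(W)\le(4/\xi)\bigl(\theta\mu(S)+3\mu(\emptyset)\bigr).\tag{3}$$

*Step 2: following the flow.* A *walk* $\omega$ of length $j$ consists of legal terms $\chi_0,\dots,\chi_j$ with $W(\chi_i)>0$, together with rules $(A_i,B_i)$ such that $\chi_{i-1}\in A_i$ and $\chi_i\in B_i$. Inside $\mu$, the symbol $\omega$ stands for the union of these terms. Put
$$\pi(\omega)=\frac{\prod_{i=1}^je^{-\xi}\lambda_{A_i,B_i}}{\prod_{i=0}^jW(\chi_i)}.$$
Fix a term $\rho$ of size at most $r^2(R+q)$. For a source $\sigma$ and $\alpha\in X$, let $f_\rho(\sigma,\alpha)$ be the sum of $\pi(\omega)\mu(\rho\omega)$ over the walks from $\sigma$ to $\alpha$ of length less than $R$.

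We define two randomized decision trees. To *move to* a side of a rule means to query the rule's variable, if it is not yet known, and to pass to the member of that side that agrees with the answer. Both trees make at most $R$ moves and halt on reaching an illegal term.

* The *backward tree*, at $\chi$, stops with probability $s(\chi)/W(\chi)$. For each rule with $\chi\in B$, it moves to $A$ with probability $e^{-\xi}\lambda_{A,B}/W(\chi)$. These probabilities sum to $1$.
* The *forward tree*, at $\chi$, stops and reports each member of $X$ equal to $\chi$ with probability $1/W(\chi)$. For each rule with $\chi\in A$, it moves to $B$ with probability $e^{-\xi}\lambda_{A,B}/W(\chi)$. By (2) these probabilities sum to at most $1$. With the remaining probability it gives up.

Apply (1) to the backward tree started at $\alpha\in X$. This gives
$$\mu(\rho\alpha)\le\gamma\Bigl[\theta\sum_{\sigma\in S}f_\rho(\sigma,\alpha)+3f_\rho(\emptyset,\alpha)+\sum_{\omega}W(\chi_0)\pi(\omega)\mu(\rho\omega)\Bigr],\tag{4}$$
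where the last sum is over the walks of length $R$ that end at $\alpha$. (If $\alpha$ is illegal, (4) is trivial.)

In the forward tree, the coin tosses that follow a walk $\omega$ to $\alpha$ and then report $\alpha$ have probability $\pi(\omega)$. So (1) gives
$$\sum_{\alpha\in X} f_\rho(\sigma,\alpha)\le\gamma\mu(\rho\sigma).$$
By (2), the forward tree remains well defined when the factors $e^{-\xi}$ are deleted from its move probabilities. Apply (1) to this modified tree from each $\chi_0$. It follows that the last sum in (4), added over all $\alpha\in X$, is at most $\gamma e^{-\xi R}\mu(\rho W)$.

Call $(\rho,U,N)$ a *state* if $U\subseteq X$, $N\subseteq S$, $|U|=|N|$, and $\rho$ contains all members of $U$ and $N$. In a state, $\mu(\rho U)=\mu(\rho N)$. Adding this equation to the sum of (4) over $\alpha\in X\setminus U$, we obtain
$$\mu(\rho X)\le\gamma^2\theta\mu(\rho S)+3\gamma\,g(\rho,U,N)+\gamma^2e^{-\xi R}\mu(\rho W),\tag{5}$$
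where
$$g(\rho,U,N)=\sum_{\sigma\in N\cup\{\emptyset\}}\ \sum_{\alpha\in X\setminus U}f_\rho(\sigma,\alpha).$$

*Step 3: exploration.* Start from the empty state and perform $r^2$ rounds, recording all answers in $\rho$ and halting if $\rho$ becomes illegal. In each round, choose $\sigma\in N\cup\{\emptyset\}$ uniformly and run the forward tree from $\sigma$. The round *succeeds* if the tree reports some $\alpha\notin U$ after fewer than $R$ moves. In that case add $\alpha$ to $U$, run the tree from (b), and add the member of $S$ that it finds to $N$.

Let $m_i$ be the total mass of the nodes at which round $i$ succeeds. At a final leaf, the number of successes is $|U|$, and $|U|\mu(\rho)\le\mu(\rho X)$. Two applications of (1) give $\sum_im_i\le\gamma^2\mu(X)$. Fix a round $i$ with $m_i\le\gamma^2\mu(X)/r^2$.

Now add (5) over the states at the start of round $i$, each weighted by the probability of its coin tosses. There are two kinds of states.

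* If $|U|<r$, the state contributes its weight times $g/(|U|+1)$ to $m_i$. So the weighted sum of $g$ over these states is at most $rm_i$.
* If $|U|\ge r$, use (5) for $(\rho,\emptyset,\emptyset)$ instead. There $g\le\gamma\mu(\rho)\le\gamma\mu(\rho X)/r$.

By (1), the result is
$$\mu(X)\le\gamma^4\Bigl[\theta\mu(S)+\frac6r\mu(X)+e^{-\xi R}\mu(W)\Bigr].$$
The lemma follows from (3), from $\gamma^4\le e^{\varepsilon/4}$, and from the choice of $r$ and $R$. ∎

## 4 Proof of Theorem 5

The proof is an induction on the rank, carried out for lossy measures. It has three parts.

1. **Structure of cuts.** In Section 4.1 we write a cut in the form required by Lemma 9, verify hypothesis (b), and attach a vector to each lossy measure.
2. **Nonlinear scaling.** In Section 4.2 we show that $\phi$ repairs all slightly violated cuts at once. We also show that membership in one closure gives hypothesis (a) for the next.
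3. **Approximation guarantee.** In Section 4.3 we complete the induction and derive the QPTAS.

### 4.1 The Structure of Cuts

Let $V=[n]\cup\{\bot,\top\}$. Let $\preceq$ be the preorder generated by the implications, with $\bot$ least and $\top$ greatest. Put
$$K=\{x\in\mathbb R^V: x_\bot=0,\ x_v\le x_u\text{ whenever }v\preceq u\}.$$
We identify $\mathbb R^n$ with the vectors that have $x_\bot=0$ and $x_\top=1$, so affine functions become linear forms. Put $P^{(-1)}=\{x\in K:x_\top=1\}$.

An *up-set* is an upward closed subset of $V\setminus\{\bot\}$. We write $L(T)$ for $L(1_T)$, $\mathbf 1$ for $1_{V\setminus\{\bot\}}$, and $\circ$ for the coordinatewise product. A point $x\in P^{(-1)}$ equals $\int_0^11_{T_s}\,ds$, where $T_s=\{u:x_u\ge s\}$.

For $t\ge0$, let $\mathcal L_t$ be the set of integer forms $L$ with $L\ge0$ on $P\cap\{0,1\}^n$ and $L\ge-1$ on $P^{(t-1)}$. The set $\mathcal L_0$ contains the clause inequalities. For $t\ge1$, the set $\mathcal L_t$ contains the CG cuts for $P^{(t-1)}$. So a point of $P^{(-1)}$ that satisfies all of $\mathcal L_t$ lies in $P^{(t)}$.

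If $T$ is a nonempty up-set, the map $x\mapsto x\circ1_T$ sends each of $P^{(-1)}$ and $P$ into itself. By (F1) it sends every $P^{(t)}$ into itself. Hence $\mathcal L_t$ is closed under passing from $L$ to $L_T(x):=L(x\circ1_T)$.

A term on $V$ is illegal if it sets $\bot$ to $1$, sets $\top$ to $0$, violates $\preceq$, or violates a clause. Let $[u,v]$ be the term that sets $u$ to $1$ and $v$ to $0$. When $v\preceq u$, we also read $[u,v]$ as the form $x_u-x_v$, and we read a multiset of such pairs as the sum of their forms.

A *representation* of $L$ is an identity $L=S-X$, where $S$ is a multiset of pairs $[u,v]$ with $v\preceq u$ and $X$ is a multiset of pairs $[u,\bot]$. For $x\in K$ define
$$F_L(x)=\max\{-L(x'):x'\in K,\ x'\le x\}\ge0 .$$

**Lemma 10 (Representations).** *If $L$ is an integer form and $x\in K$, then $F_L(x)$ is the minimum of $X(x)$ over all representations $L=S-X$.*

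*Proof.* Representations are the integral dual solutions of the linear program defining $F_L(x)$. Its constraint matrix is totally unimodular. ∎

The next proof branches on a violated clause, as in [4, 8].

**Lemma 11 (Search).** *If $L=S-X$ is nonnegative on $P\cap\{0,1\}^n$, then hypothesis (b) of Lemma 9 holds with $q=k+\lceil\log_2|V|\rceil$.*

*Proof.* Draw an arc $v\to u$ whenever $v\preceq u$, and an arc $u\to v$ for every $[u,v]\in S\setminus N$. Let $T$ be the set reachable from $\{u:[u,\bot]\in U\}$. If $\bot\notin T$, then $T$ is a nonempty up-set with $S(T)\le|N|<|U|\le X(T)$. In that case $L(T)<0$, so $T$ contains all variables of some negative clause.

Query that clause, or query $\bot$ if $\bot\in T$. Unless the answers are illegal, some $w\in T$ has value $0$. Take a simple path to $w$ from a variable that $U$ sets to $1$. Binary search on this path finds an arc whose tail has value $1$ and whose head has value $0$. This arc either violates $\preceq$ or is a member of $S\setminus N$. ∎

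The marginals of a lossy measure are too inaccurate to control small differences $x_u-x_v$. We use the following vector in their place.

**Lemma 12 (Potentials).** *Let $\mu$ be a $(D,\xi)$-measure with $D\ge3$, and put $\zeta=2\xi\lceil\log_2|V|\rceil$. There is an $x\in K$ such that*
$$e^{-\zeta}\mu[u,v]\le x_u-x_v\le e^{\zeta}\mu[u,v]\qquad\text{whenever }v\preceq u.$$

*Proof.* For $a\ge0$ put $c_a(u,v)=e^a\mu[u,v]-e^{-a}\mu[v,u]$, with $\mu[u,u]=0$. This is nondecreasing in $a$. We claim that
$$c_a(u,w)\le c_{a+2\xi}(u,v)+c_{a+2\xi}(v,w).$$
This is clear if two of $u,v,w$ coincide. Otherwise, expand all six terms into assignments of $(u,v,w)$. The right side then exceeds the left by at least $(e^{a+\xi}-e^{-a-\xi})(\mu(101)+\mu(010))\ge0$.

Start from $c_0(u,u)=0$ and bisect a simple cycle repeatedly. The claim shows that the cycle has nonnegative $c_\zeta$-length. So the difference constraints $x_u-x_v\le c_\zeta(u,v)$, for $u,v\in V$, have a solution with $x_\bot=0$. For $v\preceq u$ we have $\mu[v,u]=0$, which gives both inequalities. ∎

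We call such an $x$ a *potential* of $\mu$. Its coordinate $x_\top$ is within a factor $e^{2\zeta}$ of $\mu(\emptyset)$. If $\mu(\emptyset)=0$, then $\mu=0$. Otherwise we scale $\mu$ and $x$ so that $x_\top=1$, and we call $x$ a *$(D,\xi)$-point*.

### 4.2 Satisfiability Under Nonlinear Scaling

We prove the following two statements together. In each, $D$ and $1/\xi$ are to be bounded by a polynomial, depending only on $t$, in $k$, $\log(n/\tau)$, and $1/\varepsilon$ or $1/\delta$.

* $(\mathrm A_t)$ For all $\varepsilon,\tau\in(0,1/4]$ there are $D$ and $\xi>0$ such that every $(D,\xi)$-point $x$ has $\phi_{\varepsilon,\tau}(x)\in P^{(t)}$.
* $(\mathrm B_t)$ For all $\delta,\tau\in(0,1/4]$ there are $D$ and $\xi>0$ such that every $(D,\xi)$-point $x$ and every $L\in\mathcal L_t$ satisfy $L(x)\ge-\delta F_L(x+\tau\mathbf 1)$.

**Lemma 13 (Repairing Small Violations).** *$(\mathrm B_t)$ implies $(\mathrm A_t)$.*

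*Proof.* Apply $(\mathrm B_t)$ with $\delta=\eta/4$, where $\eta=\varepsilon/\ln(1/\tau)$. Let $x$ be a $(D,\xi)$-point and let $L\in\mathcal L_t$. Put $y=x\circ1_{T_\tau}$ and $F=F_L(y)$.

For a nonempty up-set $T\subseteq T_\tau$ we have $(x+\tau\mathbf 1)\circ1_T\le2y$, and hence $F_{L_T}(x+\tau\mathbf 1)\le2F$. So $L(y\circ1_T)=L_T(x)\ge-2\delta F$. Taking convex combinations, we get
$$L(y\circ g)\ge-2\delta F\qquad\text{for every order-preserving }g:T_\tau\to[0,1].\tag{6}$$

Let $y'\in K$ satisfy $y'\le y$ and $L(y')=-F$. For $u\in T_\tau$ put
$$g_u=1+\eta\,(\ln y_u+y'_u/y_u-1).$$
Then $1-\varepsilon-\eta\le g_u\le1$. The function $g$ is order-preserving, because for $v\preceq u$ in $T_\tau$,
$$\frac{y'_v}{y_v}-\frac{y'_u}{y_u}\le\frac{y'_v}{y_v}\Bigl(1-\frac{y_v}{y_u}\Bigr)\le\ln\frac{y_u}{y_v}.$$
By construction, $\phi_{\varepsilon,\tau}(x)=y\circ g-\eta y'+\eta y$. Applying (6) to $g$ and to the constant function $1$ gives
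$$L(\phi_{\varepsilon,\tau}(x))\ge(-2\delta+\eta-2\eta\delta)F\ge0.$$
The point $\phi_{\varepsilon,\tau}(x)$ lies in $P^{(-1)}$ and does not depend on $L$. It therefore lies in $P^{(t)}$. ∎

**Lemma 14 (One Round of Cuts).** *$(\mathrm A_{t-1})$ implies $(\mathrm B_t)$.*

*Proof.* Put $\varepsilon=\delta/8$, $\tau'=\varepsilon\tau$ and $\phi=\phi_{\varepsilon,\tau'}$. Take $D\ge3$ and $\xi$ from $(\mathrm A_{t-1})$ for these parameters, and decrease $\xi$ so that $\zeta\le\varepsilon$. Let $L=S-X$ be any representation of any $L\in\mathcal L_t$. By Lemma 10, it suffices to prove
$$L(x)\ge-\delta\bigl(X(x)+\tau|X|\bigr)\tag{7}$$
for all $(D',\xi')$-points, where $D'$ and $\xi'$ do not depend on $S$ and $X$. We may assume $|X|\ge1$.

First let $x$ be any $(D,\xi)$-point. Let $T^*$ minimize $L(T)$ over the up-sets $T\subseteq T_{\tau'}$, including the empty one. Then $L(T^*)\le0$. For $s\ge\tau'$ we also have
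$$L(T_s\cap T^*)=L(T_s)+L(T^*)-L(T_s\cup T^*)\le L(T_s).$$
The vector $\phi(x)\circ1_{T^*}$ is zero or lies in $P^{(t-1)}$. Therefore
$$\begin{aligned}-1\le L(\phi(x)\circ1_{T^*})&=\phi(\tau')L(T^*)+\int_{\tau'}^1\phi'(s)L(T_s\cap T^*)\,ds\\&\le\int_{\tau'}^1\phi'(s)\bigl(S(T_s)-X(T_s)\bigr)\,ds.\end{aligned}$$
Since $|\phi'-1|\le\varepsilon$ on this range, it follows that
$$(1-\varepsilon)X(x)\le(1+\varepsilon)S(x)+\tau'|X|+1.\tag{8}$$

If $\tau'|X|\ge1$, then (8) gives $L(x)\ge-2\varepsilon X(x)-2\tau'|X|$, which implies (7).

If $\tau'|X|<1$, then (8) and Lemma 12 show that every $(D,\xi)$-measure satisfies
$$\mu(X)\le e^{5\varepsilon}\mu(S)+3\mu(\emptyset).$$
By Lemmas 9 and 11, every $(D',\xi')$-measure satisfies $\mu(X)\le e^{6\varepsilon}\mu(S)+\tau'\mu(\emptyset)$. So every $(D',\xi')$-point satisfies $X(x)\le e^{8\varepsilon}S(x)+2\tau'$. This gives $L(x)\ge-8\varepsilon X(x)-2\tau'$, which again implies (7). ∎

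### 4.3 Approximation Guarantee

*Proof of Theorem 5.* Statement $(\mathrm A_{-1})$ holds because $\phi_{\varepsilon,\tau}$ is nondecreasing and fixes $0$ and $1$. Lemmas 13 and 14 change the parameters polynomially, so $(\mathrm A_t)$ holds for every $t$.

A Sherali–Adams solution of degree at least three respects the transitive consequences of the implications. Extended by the constants $\bot$ and $\top$, it is a $(D,0)$-measure, and its vector of marginals is a potential. ∎

**Corollary 15 (QPTAS).** *Every fixed-rank closure has a QPTAS for each of the following classes:*

1. *2-CNF formulas;*
2. *conjunctions of implications, positive unit clauses, and negative clauses of bounded width.*

*Proof.* Satisfiability is decidable in polynomial time, and we output $0$ on unsatisfiable instances. In class 2, every variable implied by a positive unit clause equals $1$ on $P$, and we substitute this value. In class 1, we complement the variables that equal $1$ in some fixed solution, after which every clause has a negative literal. In both cases Theorem 5 applies, and (F1) carries its conclusion back to the original coordinates.

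Let $U\ge\mathrm{OPT}$ be the optimum of the Sherali–Adams relaxation of the degree that Theorem 5 requires for $\tau=\varepsilon/n$. Let $x$ attain it. Applying $\phi_{\varepsilon,\tau}$ can only increase the contribution of a complemented variable.

Consider any other variable $i$ with $x_i>0$. The up-set generated by $i$ contains no negative clause, so some solution sets $i$ to $1$. Hence $c_i\le\mathrm{OPT}\le U$. It follows that
$$\mathrm{OPT}^{(t)}\ge(1-\varepsilon)U-n\tau U=(1-2\varepsilon)U.\qquad∎$$

## 5 Proof of Theorem 6

We start from a feasibility problem whose negative instances are refuted by one round of cuts. We then amplify this refutation into a large gap in a nonnegative objective.

### 5.1 Robustly Infeasible Equations

**Definition 16 (4-Systems).** A *4-system* $\Phi$ consists of linear equations $E_1(s)=0,\dots,E_m(s)=0$ over $s\in\{0,1\}^n$, with coefficients in $\{0,\pm1,\pm2\}$. Equation $E_j$ involves a set $I_j$ of one to four variables, and every variable occurs. The system is *robustly infeasible* if there are reals $\lambda_j$ and an affine function $G$ with integer coefficients such that $h=G-\sum_j\lambda_jE_j$ maps $[0,1]^n$ into $[\frac1{12},\frac{11}{12}]$.

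**Lemma 17 (From Lattices to Equations).** *GapCVP reduces in polynomial time to distinguishing satisfiable 4-systems from robustly infeasible ones.*

Del Pia [6] proved lattice hardness for 0/1 programming over general polytopes of Chvátal rank one. Lemma 17 is a variant of that connection, and we claim no novelty for it. Appendix A proves the form that we need.

**Lemma 18 (A Homogeneous Cut).** *Let $\Phi$ be robustly infeasible. Consider coordinates $y$, $u_{ib}$ for $i\in[n]$ and $b\in\{0,1\}$, and $p_{ja}$ for the solutions $a\in\{0,1\}^{I_j}$ of $E_j$. Let $Q$ be the polytope in the unit cube defined by*
$$u_{i0}+u_{i1}\le y,\qquad\sum_{a:\,a_i=b}p_{ja}\le u_{ib}\quad(i\in I_j).$$
*Then $\sum_j\bigl(y-\sum_ap_{ja}\bigr)\ge y/48$ on $Q^{(1)}$.*

*Proof.* Let $\sigma_l$ be the slack forms of the displayed inequalities. For an affine function $f$ of $s$, let $\bar f$ be the linear form obtained by replacing $1$ by $y$ and $s_i$ by $u_{i1}$. Modulo the span of the $\sigma_l$, we have $\bar E_j\equiv\sum_aE_j(a)p_{ja}=0$. So $\bar G=\bar h+\sum_l\nu_l\sigma_l$ for some reals $\nu_l$.

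On $Q$ we have $y/12\le\bar h\le11y/12$. Thus the integer form
$$\bar G-\sum_l\lceil\nu_l\rceil\sigma_l=\bar h-\sum_l(\lceil\nu_l\rceil-\nu_l)\sigma_l$$
is at most $11/12$ on $Q$, and hence at most $0$ on $Q^{(1)}$. This gives $\sum_l\sigma_l\ge y/12$ on $Q^{(1)}$.

For each $j$ and $i\in I_j$, the three slacks indexed by $i$, $(j,i,0)$ and $(j,i,1)$ sum to $y-\sum_ap_{ja}$. Every slack belongs to such a triple, and $|I_j|\le4$. ∎

### 5.2 The Horn Formula

Let $\Phi$ be a 4-system, padded with equations $s_i=0$ so that $n=2^\ell\ge2$. Let $r\ge1$ be a parameter. Let $w=O(\log m)$ be the least integer with $192\,m\ell\,(2/3)^w\le1/2$. In the rest of this section, *form* means an $\mathbb F_2$-linear function of $s$.

We hash $s$ along a complete binary tree, as in Wegman and Carter [16]. A *seed* consists of linear maps $g_1,\dots,g_\ell:\mathbb F_2^{2w}\to\mathbb F_2^w$. It assigns a $w$-tuple $U_v$ of forms to every node $v$. Leaf $i$ receives $(s_i,0,\dots,0)$. A node $v$ of height $j$ with children $v',v''$ receives $U_v=g_j(U_{v'},U_{v''})$. The tuple at the root is the *hash*.

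Let $Y_v$ be the span of $U_{v'}\cup U_{v''}$. Let $\mathcal G$ be the union of the spaces $Y_v$ over all inner nodes and all seeds. Then $|\mathcal G|\le2^{O(\log^3m)}$.

Call $A\subseteq\mathcal G$ *small* if its span has dimension at most $\kappa=(r+2)w$. The *cells* of $A$ are the classes into which the values of its forms partition $\{0,1\}^n$. Let $\mathcal B$ be the family of all unions of one, two or three cells of a single small set.

The formula has a variable $z_B$ for every $B\in\mathcal B$, intended to mean that the solution lies in $B$. We put $z_\emptyset=0$. The clauses are:

* $z_B\to z_C$, if $B\subsetneq C$;
* $z_B\wedge z_C\to z_{B\cap C}$, if $B,C$ are incomparable and $B\cap C\in\mathcal B\cup\{\emptyset\}$;
* $\neg z_B$, if some single equation of $\Phi$ fails at every point of $B$.

For small $A$, let $M(A)$ be the sum of $z_C$ over the cells $C$ of $A$. Commas inside $M$ denote unions. The objective is
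$$\mathbb E\,M(U^1,\dots,U^r),$$
where $U^1,\dots,U^r$ are the hashes of independent uniform seeds.

Each condition above concerns $O(\kappa)$ forms and can be tested by enumerating cells. So the instance can be written down in time $2^{O(r\log^4m)}$. If $s$ solves $\Phi$, then $z_B=1[s\in B]$ is a solution of value $1$.

### 5.3 Two Rounds of Cuts

**Lemma 19 (Local Inequalities).** *Let $A\cup\{p,p'\}$ be small. On $P^{(2)}$,*
$$M(A,p)\le M(A),\qquad M(A,p)+M(A,p')\le M(A)+M(A,p,p').\tag{9}$$
*If also $p+p'\in\mathcal G$, then*
$$\tfrac13\bigl(M(A,p)+M(A,p')+M(A,p+p')\bigr)\le\tfrac25M(A)+\tfrac35M(A,p,p').\tag{10}$$

*Proof.* For disjoint $B,B'\subseteq C$, we have $z_B+z_{B'}-z_C\le\frac12(z_B+z_{B'})\le\frac12$ on $P$. So $P^{(1)}$ satisfies
$$z_B\le z_C\quad(B\subseteq C),\qquad z_B+z_{B'}\le z_C\quad(B,B'\subseteq C\text{ disjoint}).\tag{11}$$
This proves the first inequality in (9). That inequality implies the other two when $p,p'$ are linearly dependent modulo the span of $A$.

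Otherwise, $p$ and $p'$ split each cell $C$ of $A$ into four cells $1,2,3,4$. We write $z_{12}$, $z_{123}$ and so on for the variables of their unions. The six unions of two cells are the halves into which $p$, $p'$ and $p+p'$ split $C$.

Put $a=z_{12}+z_{13}+z_{23}$ and $b=z_1+z_2+z_3$. Three clauses give $2a\le3+b$, so $a-b\le3/2$ on $P$ and $a-b\le1$ on $P^{(1)}$. By (11), $z_{123}\ge a/3$, so $a-b-z_{123}\le2/3$ on $P^{(1)}$. Also, on $P^{(1)}$,
$$z_{123}+z_{124}-z_{12}-z_C\le\tfrac12(z_{123}+z_{124}-z_{12})\le\tfrac12.$$
Hence $P^{(2)}$ satisfies
$$z_{12}+z_{13}+z_{23}\le z_1+z_2+z_3+z_{123},\qquad z_{123}+z_{124}\le z_{12}+z_C,\tag{12}$$
under every relabelling of the four cells.

Label the cells so that $p$ splits them as $13|24$ and $p'$ as $14|23$. Add the first inequality of (12) for the triples $123$ and $124$, the second inequality of (12), and $z_1+z_2\le z_{12}$. The result is
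$$z_{13}+z_{24}+z_{14}+z_{23}\le z_C+z_1+z_2+z_3+z_4.$$
Summing over $C$ completes the proof of (9).

Let $\Sigma_i$ be the sum of the variables of all unions of $i$ of the four cells. Summing (12) over all labellings gives $2\Sigma_2\le3\Sigma_1+\Sigma_3$ and $3\Sigma_3\le\Sigma_2+6z_C$. So $5\Sigma_2\le6z_C+9\Sigma_1$. Summing over $C$ gives (10). ∎

The coefficient $3/5>1/2$ in (10) forces a fractional point that determines the hash to nearly determine every bit of $s$. Lemma 18 then shows that such a point has small value.

**Lemma 20 (Halving).** *Let $\Phi$ be robustly infeasible, let $A\subseteq\mathcal G$ have at most $(r-1)w$ elements, and let $U$ be the hash of a uniform seed. Then $\mathbb E\,M(A,U)\le M(A)/2$ on $P^{(2)}$.*

*Proof.* Put $H(Z\mid Z')=M(A,Z')-M(A,Z',Z)$. By (9), $H$ is nonnegative, nondecreasing in its first argument and nonincreasing in its second, as long as the sets involved are small. As for conditional entropy, it follows that $H$ is subadditive in its first argument and that
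$$H(Z\mid Z'')\le H(Z\mid Z')+H(Z'\mid Z'').$$
All sets used below are small by the choice of $\kappa$.

Let $v$ be a node of height $j$, and fix $g_1,\dots,g_{j-1}$. Then $U_v$ consists of $w$ independent uniform elements of $Y_v$. For an infinite sequence $p_1,p_2,\dots$ of such elements, put $a_i=\mathbb E\,M(A,p_1,\dots,p_i)$. By (10), $a_{i+1}\le\frac25a_i+\frac35a_{i+2}$, that is,
$$a_{i+1}-a_{i+2}\le\tfrac23(a_i-a_{i+1}).$$
Since $a_i\to M(A,Y_v)$, summing these differences gives $\mathbb E\,H(Y_v\mid U_v)\le(2/3)^wM(A)$. The space $Y_v$ contains the tuples of both children of $v$. Adding along the path from the root to leaf $i$, we obtain
$$\mathbb E\,H(s_i\mid U)\le\ell\,(2/3)^wM(A).\tag{13}$$

Now let $C$ be a cell of $A\cup U$. Put
$$y=z_C,\qquad u_{ib}=z_{C\cap\{s_i=b\}},\qquad p_{ja}=z_{C\cap\{s_{I_j}=a\}}.$$
By (11), this maps $P^{(1)}$ into the polytope $Q$ of Lemma 18. By (F1), it maps $P^{(2)}$ into $Q^{(1)}$. If $a$ does not solve $E_j$, then $z_{C\cap\{s_{I_j}=a\}}=0$. Summing the conclusion of Lemma 18 over $C$ therefore gives
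$$\frac{M(A,U)}{48}\le\sum_jH(s_{I_j}\mid U)\le\sum_j\sum_{i\in I_j}H(s_i\mid U).$$
Take expectations, and use (13) and the choice of $w$. ∎

*Proof of Theorem 6.* If $\Phi$ is satisfiable, then $\mathrm{OPT}\ge1$. If $\Phi$ is robustly infeasible, then $r$ applications of Lemma 20 give $\mathrm{OPT}^{(2)}\le2^{-r}$, since $M(\emptyset)\le1$.

Choose $r=\lceil\log m\rceil^{\lceil4/\varepsilon\rceil}$. The instance has size $N\le2^{O(r\log^4m)}$, which is quasi-polynomial in $m$. Moreover, $\log^{1-\varepsilon}N<r$ for large $m$. So a $2^{\log^{1-\varepsilon}N}$-approximation separates the two cases, and Lemma 17 proves the first claim.

For the second claim, write each implication as $2z_B-z_C\le1$. Add the row $2z_B+2z_{B'}-z_C\le1$ for all disjoint $B,B'\subseteq C$. The integer solutions are unchanged, and every row is now 1-slack bounded. Halving and rounding these rows shows that (11) still holds on $P^{(1)}$. The argument used the implications only through (11). ∎

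## 6 Proof of Theorem 4

We use standard facts about Post's lattice and its Galois connection, all of which can be found in [5].

Say that $\Gamma$ *defines* a relation if the relation is an existentially quantified conjunction of $\Gamma$-constraints. Suppose that $\Gamma$ defines every relation of a language $\Gamma'$. In an instance $I'$ over $\Gamma'$, replace each constraint by its definition and give weight $0$ to the new variables. The resulting instance $I$ has the same integer optimum.

There are finitely many definitions, so by (F2) some fixed number $t_0$ of rounds produces the integer hull of each. By (F1), the $t_0$-th closure of $I$ projects into the relaxation of $I'$, and
$$\mathrm{OPT}^{(t+t_0)}(I)\le\mathrm{OPT}^{(t)}(I').$$
Thus an approximation for $\Gamma$ at rank $t+t_0$ gives one for $\Gamma'$ at rank $t$.

*Part 1.* If $1$ or $x\vee y$ is a polymorphism, a satisfiable instance has a greatest solution, which can be found in polynomial time. We can then output $\mathrm{OPT}$ itself. The case of $x\oplus y\oplus z$ is treated in Appendix B. Relations closed under $\operatorname{maj}$ or under $x\wedge(y\vee z)$ are expressed by formulas in class 1 or class 2 of Corollary 15, respectively.

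*Part 2.* By Post's classification, a clone that contains none of the five operations is either contained in the clone generated by $\wedge$ and $0$, or equal to the clone generated by negation. By the Galois connection, $\Gamma$ together with equality defines every relation that is closed under the polymorphisms of $\Gamma$. Equalities can be eliminated by substitution whenever the defined relation has no two identical coordinates.

In the first case, $\Gamma$ therefore defines $\neg x$, $x\to y$, $\neg x\vee\neg y$ and $x\wedge y\to z$. These are the clauses used in Section 5, so the hardness in Theorem 6 transfers to $\Gamma$.

In the second case, $\Gamma$ defines $x\ne y$, hence equality, and hence every relation closed under complementation. Given a 4-system $\Phi$ from Lemma 17, add a variable $o$. Replace each equation by the constraint "$o=0$ and $E_j(s)=0$, or $o=1$ and $E_j(\mathbf 1-s)=0$". Let the objective be one further, unconstrained variable.

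If $\Phi$ is satisfiable, then $\mathrm{OPT}=1$. If $\Phi$ is robustly infeasible, then $0<G<1$ on the face $o=0$. By (F3), $P^{(1)}$ misses this face, and by symmetry it misses the face $o=1$. So $P^{(2)}=\emptyset$ and $\mathrm{OPT}^{(2)}=0$. An approximation within any factor separates the two cases. ∎

## 7 Discussion and Future Work

The polymorphism $x\wedge(y\vee z)$ extends the fixed-rank theory of packing to mixed signs, while $x\wedge y$ alone does not, assuming that GapCVP is hard. Our algorithms for the two difficult positive cases are quasi-polynomial. Proposition 7 shows that no constant level of SoS can replace them, but it says nothing about other algorithms.

**Question 21.** Does every fixed-rank CG closure of a 2-CNF formula admit a PTAS?

It is also open whether Theorem 5 has an analogue for implications together with arbitrary knapsack rows, and what the classification is for minimization.

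## Appendix A. Proof of Lemma 17

*The equations.* Assume $d\ge2$. In a positive instance, $v=Ba+e$ for integer vectors $a$ and $e$, where $\|e\|_\infty\le\Delta$ and, by Cramer's rule, $a$ has polynomial bit length. Write each $a_i$ as a fixed integer offset plus a binary number of sufficient length. Write each $e_i$ as $-\Delta$ plus a binary number with $\lfloor\log_22\Delta\rfloor+1$ bits. When the bits range over $[0,1]$, we have $|e_i|\le3\Delta$. We obtain $d$ linear equations $Ba+e-v=0$ in the bits.

We convert them to a 4-system. Introduce a variable constrained to equal $1$, and write each equation as an equality between two sums of bits weighted by powers of two. On each side, proceed from the lowest weight upward. Replace two bits $b,b'$ of equal weight by a new bit $\sigma$ of that weight and a new bit $\sigma'$ of twice that weight, and add the equation $b+b'=\sigma+2\sigma'$. After polynomially many steps, each side has at most one bit of each weight. Equate corresponding bits, reading a missing bit as $0$.

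Every Boolean solution of the original equations extends to the new system. Every original equation is a linear combination of the new ones.

*The certificate.* Consider a negative instance. We follow [1]. Put $\varrho(x)=e^{-\pi\|x\|^2}$. By [3, Lemma 1.5], for every lattice $\Lambda\subset\mathbb R^d$, the points of any translate of $\Lambda$ that have norm greater than $\sqrt d$ have total $\varrho$-weight at most $2\cdot5^{-d}\varrho(\Lambda)\le0.08\,\varrho(\Lambda)$.

Rescale the lattice $\Lambda=B\mathbb Z^d$ and the target so that $36d^{3/2}\Delta$ becomes $\sqrt d$. Draw $y$ from the dual lattice with probability proportional to $\varrho(y)$. Poisson summation gives
$$\mathbb E\cos(2\pi\langle y,v\rangle)=\varrho(\Lambda-v)/\varrho(\Lambda)\le0.08.$$
Also $\|y\|\le\sqrt d$ with probability at least $0.92$. So some dual vector of norm at most $\sqrt d$ has $\cos(2\pi\langle y,v\rangle)\le1/2$.

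In the original scale, this vector satisfies $\|y\|\le1/(36\sqrt d\,\Delta)$, and the fractional part of $\langle y,v\rangle$ lies in $[1/6,5/6]$. The function $G=\langle y,Ba\rangle-\lfloor\langle y,v\rangle\rfloor$ of the bits has integer coefficients. Moreover,
$$G-\langle y,Ba+e-v\rangle=\langle y,v\rangle-\lfloor\langle y,v\rangle\rfloor-\langle y,e\rangle.$$
On the unit cube, $|\langle y,e\rangle|\le3\Delta\sqrt d\,\|y\|\le1/12$. So the system is robustly infeasible. ∎

## Appendix B. The Affine Case of Theorem 4

The argument moves a locally consistent point towards the centre of the cube, in the spirit of [15]. It gives a PTAS.

Let $k$ bound the arities in $\Gamma$. The solutions form an affine subspace over $\mathbb F_2$, and we output $0$ if it is empty. By Gaussian elimination, find the constant variables and the pairs of variables that are always equal or always opposite. Eliminate them by substitution, keeping one representative of each class. By (F1), it suffices to work with the resulting polytope $P$. The objective is now an affine function that is nonnegative on the cube.

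In a uniformly random solution $z$, the remaining coordinates are unbiased and pairwise independent. Let $\bar x=(\frac12,\dots,\frac12)$ and $\gamma_t=3^{-t}/(2k)$. We claim that $P^{(t)}$ contains the cube $\bar x+[-\gamma_t,\gamma_t]^n$.

For $t=0$, consider one constraint. Reweight $z$ by the density $1+\sum_i\theta_i(2z_i-1)$, where the sum is over the variables of the constraint and $|\theta_i|\le1/k$. This gives the marginals $\frac12+\theta_i/2$, as required.

For the inductive step, let $L(x)=a^\top x+\beta$ be a CG cut for $P^{(t-1)}$ with some $a_i\ne0$. Then
$$L(\bar x)=\mathbb E\,L(z)\ge|\mathbb E\,L(z)(2z_i-1)|=|a_i|/2\ge1/2.$$
So $\gamma_{t-1}\|a\|_1<L(\bar x)+1\le3L(\bar x)$. This gives $L(\bar x)\ge\gamma_t\|a\|_1$ and proves the claim.

Fix $t$ and $\delta\in(0,1)$, and put $s=\lceil1/(\delta\gamma_t)\rceil$. Let $Q$ consist of the points of $P$ whose projection to any set of at most $s$ coordinates is a convex combination of projections of solutions. This is a polynomial-size linear program, and Gaussian elimination constructs it.

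Let $x^0$ be optimal over $Q$, and put $x^j=(1-\delta)x^{j-1}+\delta\bar x\in Q$. We show by induction that $x^j\in P^{(j)}$ for $j\le t$. Let $L$ be a cut for $P^{(j-1)}$. If $\|a\|_1\le s$, then $L\ge0$ on all of $Q$. Otherwise $L(\bar x)\ge1/\delta$ and $L(x^{j-1})>-1$, so $L(x^j)\ge0$.

The value $U$ of $x^0$ therefore satisfies $\mathrm{OPT}\le U\le(1-\delta)^{-t}\,\mathrm{OPT}^{(t)}$. ∎

## Appendix C. Proof of Proposition 7

By [9, 13], there are unsatisfiable systems of $m$ equations $s_a\oplus s_b\oplus s_c=\beta_j$ that are satisfied by an SoS pseudo-expectation of degree $\Omega(m)$. Write each equation as $s_a+s_b+s_c-2s'_j-\beta_j=0$, with a new variable $s'_j$. Some subset of the equations sums to $0=1$ modulo $2$, so over the integers it sums to $2G-1$, where $G$ has integer coefficients. The resulting 4-system is thus robustly infeasible, with $h=1/2$.

*The instance.* Form a gadget with a variable $z_\chi$ for every partial assignment $\chi$ whose domain lies in some $I_j$. Impose the following clauses:

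* $z_\chi\to z_{\chi'}$, if $\chi$ extends $\chi'$;
* $\neg z_\chi\vee\neg z_{\chi'}$, if $\chi$ and $\chi'$ clash;
* $\neg z_\chi$, if $\chi$ assigns all variables of an equation and falsifies it.

Call $z_\emptyset$ the *root*. Call $z_\chi$ an *output* if $\chi$ is a solution of some $E_j$ on $I_j$. As in (11), one round of cuts bounds the sum of the two one-variable extensions of $z_\chi$ by $z_\chi$. By Lemma 18, after two rounds the outputs sum to at most $m(1-\frac1{48m})$ times the root.

Arrange copies of the gadget in a tree with $48m$ layers, making each output in one layer the root of a fresh copy in the next. The objective is $m^{-48m}$ times the sum of the outputs of the last layer. The instance has $n=m^{O(m)}$ variables, and
$$\mathrm{OPT}^{(2)}\le\Bigl(1-\frac1{48m}\Bigr)^{48m}\le1/e.$$

*The SoS solution.* Take the tensor product of one copy of the pseudo-expectation for each gadget, and put $s'_j=\lfloor(s_a+s_b+s_c)/2\rfloor$. Substitute for each variable $z_\chi$ the indicator of $\chi$, multiplied by the indicators of the outputs on the path from its gadget to the top root.

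A polynomial of degree $D$ in $z$ then has degree at most $3D$ in the variables of each copy. Tensor products of positive semidefinite matrices are positive semidefinite, so squares have nonnegative value up to level $\Omega(m)$. The slack of each two-variable clause becomes a $0/1$-valued function, which equals its own square. A variable subject to a clause $\neg z_\chi$ becomes a multiple of a parity equation, so its low-degree multiples have value $0$.

This is a feasible SoS solution of level $\Omega(m)=\Omega(\log n/\log\log n)$. In each copy, the indicators of the outputs sum to $m$ in pseudo-expectation. The objective therefore has value $1$. ∎
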